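\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\e}{\epsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{A Traveling-Wave Proof of Exponential Stability and Feedback Amplifier Design for Magnetizable Piezoelectric Beam Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A magnetizable piezoelectric beam with constant material parameters, clamped at one end, is exponentially stabilized by feeding back the velocity and the current at the other end through positive amplifiers. Using a multiplier and a perturbed energy, \"Ozer, Ayd\i n, and Emran found an explicit decay estimate, together with safe intervals for the two amplifiers. This note gives a short proof of both results from d'Alembert's formula. The energy is the integral of two nonnegative wave powers over sliding time windows, and an exponentially weighted version of this integral is nonincreasing. No multiplier identity, dissipation identity, or integral estimate of a cross term is needed. The resulting bound is also stronger. On the same safe intervals, the guaranteed decay rate is doubled and the overshoot constant drops from $3$ to $e$.
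\end{abstract}

\section{Introduction}

Piezoelectric materials convert mechanical and electrical energy into each other, and so they serve both as sensors and as actuators. When magnetic effects are retained, the charge in a piezoelectric beam propagates as a wave, coupled to the stretching of the beam.

Let $v(x,t)$ be the longitudinal displacement and $p(x,t)$ the total charge of a beam of length $L$ that is clamped at $x=0$. With $w=(v,p)^T$, the model of Morris and \"Ozer~\cite{MO} under velocity and current feedback reads
\begin{equation}\label{sys}
\begin{cases}
C_1w_{tt}=C_2w_{xx}, \qquad 0<x<L,\quad t>0,\\
w(0,t)=0,\quad C_2w_x(L,t)=-C_3w_t(L,t),
\end{cases}
\end{equation}
where $C_1=\operatorname{diag}(\rho,\mu)$, $C_3=\operatorname{diag}(\xi_1,\xi_2)$, and
\[
C_2=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},
\qquad \alpha=\alpha_1+\gamma^2\beta .
\]
The positive constants $\rho,\mu,\alpha_1,\beta,\gamma$ are the mass density, magnetic permeability, elastic stiffness, impermittivity, and piezoelectric constant. The feedback amplifiers are $\xi_1,\xi_2>0$. The energy is $E(t)=\int_0^L\En(x,t)\,dx$, with density given by
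\begin{equation}\label{density}
\begin{split}
2\En&=w_t^TC_1w_t+w_x^TC_2w_x\\
&=\rho v_t^2+\mu p_t^2+\alpha_1v_x^2+\beta(p_x-\gamma v_x)^2 .
\end{split}
\end{equation}

Set $H^1_*=\{z\in H^1(0,L):z(0)=0\}$ and $\mathcal H=(H^1_*)^2\times(L^2(0,L))^2$. Throughout, a solution is a real weak solution with $(w,w_t)\in C([0,\infty);\mathcal H)$ whose feedback condition holds for almost every $t$. Remark~\ref{rem} explains why the traces make sense and why there is one solution for each initial state in $\mathcal H$. Complex data are handled through real and imaginary parts.

Current feedback alone fails to stabilize the beam exponentially for almost all material parameters~\cite{MO}. With both feedbacks, exponential stability was obtained from boundary observability in~\cite{Ramos}, without an explicit rate. The quantitative result is due to \"Ozer, Ayd\i n, and Emran~\cite{OAE}. To write their constants compactly, fix $\e>0$ and put
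\begin{gather}
\eta=\max\left(\sqrt{\frac{\rho}{\alpha_1}},\sqrt{\frac{\mu}{\beta}}\right)
+\gamma\sqrt{\frac{\mu}{\alpha_1}},\label{eta}\\
m_1=\rho,\quad m_2=\mu,\quad k_1=\frac{1+\e}{\alpha_1},\nonumber\\
k_2=\frac1\beta+\Big(1+\frac1\e\Big)\frac{\gamma^2}{\alpha_1}
=\frac{\e\alpha+\gamma^2\beta}{\e\alpha_1\beta},\nonumber\\
f_i=\frac{2\xi_i}{m_i+k_i\xi_i^2},\qquad i=1,2.\label{f}
\end{gather}

\begin{thm}[{\cite[Theorems 2 and 3]{OAE}}]\label{old}
The solutions of \eqref{sys} have the following properties.

(i) If $\e>0$ and $0<\delta<\frac1L\min(\frac1\eta,f_1,f_2)$, then $E(t)\le ME(0)e^{-\sigma t}$ for all $t>0$, where
\[
\sigma=\delta(1-\delta\eta L),\qquad M=\frac{1+\delta\eta L}{1-\delta\eta L}.
\]

(ii) Suppose that
\begin{equation}\label{eps}
\frac{\beta\gamma^2\mu}{4\alpha_1\beta\eta^2-\alpha\mu}<\e<\frac{4\alpha_1\eta^2-\rho}{\rho}
\end{equation}
and that $\xi_i\in(c_i^-,c_i^+)$ for $i=1,2$, where
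\begin{equation}\label{c}
c_i^\pm=\frac{2\eta\pm\sqrt{4\eta^2-m_ik_i}}{k_i}.
\end{equation}
Then (i) applies with $\delta=\frac1{2\eta L}$, at which $M=3$ and $\sigma$ takes its maximal value $\sigma_{\max}=\frac1{4\eta L}$.
\end{thm}

The proof in~\cite{OAE} perturbs the energy by $\delta F$, where $F=\int_0^Lx\,w_t^TC_1w_x\,dx$. It combines a dissipation identity for $E$, a multiplier identity for $F$, an estimate of the sign-indefinite term $F$ by the H\"older and Minkowski inequalities, and a Gr\"onwall argument. Part (ii) is then found by locating the roots, asymptotes, and extrema of two auxiliary functions. In the wider class of port-Hamiltonian systems, exponential decay has been proved by a sideways energy estimate~\cite{VZLM}, and explicit rates again by multipliers~\cite{MM}.

The aim of this note is to prove all of Theorem~\ref{old} more simply. Once the solution is written as a sum of traveling waves, the only calculus left is to differentiate an integral with respect to its endpoints. This yields
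\[
E(t)\le E(0)\,e^{-\delta(t-2\eta L)}
\quad\text{if } 0<\delta L\le\min(f_1,f_2).
\]
Compared with Theorem~\ref{old}(i), the rate is larger, the overshoot is smaller, and the condition $\delta\eta L<1$ is gone.

The ingredients have clear precedents. Traveling waves are the classical tool for a string damped at one end, and the two wave speeds of the beam are known from~\cite{MO}. Exponential weights along characteristics are a standard device for hyperbolic systems; see Xu and Sallet~\cite{XS} and Coron, d'Andr\'ea-Novel, and Bastin~\cite{CAB}. The functional \eqref{W} below is of their type. The two algebraic inequalities that produce the constants $\eta$ and $f_i$ follow~\cite{OAE} and are proved again here. What this note adds is the observation that, after division by a hyperbolic cosine, the exponential weights fit the hypothesis of~\cite{OAE} directly. Thus the reflection matrix that couples the two waves at $x=L$ never has to be estimated. No result from the cited papers is used in the proofs.

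\section{Exponential Stability Result}

The matrices $C_1$ and $C_2$ are symmetric and positive definite. Hence there are a basis $\phi_1,\phi_2$ of $\mathbb R^2$, orthonormal for the inner product defined by $C_2$, and numbers $\zeta_1,\zeta_2>0$ such that $C_1\phi_j=\zeta_j^2C_2\phi_j$. Let $\tau_j=\zeta_jL$, the time in which the $j$th wave crosses the beam, and define the power
\[
\Q(x,t)=w_t^TC_2w_x .
\]
The first lemma concerns the interior of the beam, and the second concerns its tip.

\begin{Lem}\label{waves}
For $j=1,2$, one has $\zeta_j\le\eta$. Moreover, for every solution there are nonnegative functions $P_j\in L^1_{\rm loc}[-\tau_j,\infty)$ such that
\begin{equation}\label{EQ}
\begin{split}
\En(x,t)&=\sum_j\zeta_j\big[P_j(t+\zeta_jx)+P_j(t-\zeta_jx)\big],\\
\Q(x,t)&=\sum_j\big[P_j(t+\zeta_jx)-P_j(t-\zeta_jx)\big].
\end{split}
\end{equation}
In particular,
\begin{equation}\label{window}
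E(t)=\sum_j\int_{t-\tau_j}^{t+\tau_j}P_j(s)\,ds .
\end{equation}
\end{Lem}

\begin{proof}
If $\phi_j=(a,b)^T$, then $\alpha_1a^2+\beta(b-\gamma a)^2=1$. By the triangle inequality in $\mathbb R^2$,
\begin{align*}
\zeta_j&=\big|(\sqrt\rho\,a,\sqrt\mu\,b)\big|\\
&\le\big|(\sqrt\rho\,a,\sqrt\mu\,(b-\gamma a))\big|+\gamma\sqrt\mu\,|a|\le\eta .
\end{align*}

Write $w=z_1\phi_1+z_2\phi_2$. Then $\zeta_j^2z_{j,tt}=z_{j,xx}$ and $z_j(0,t)=0$, so d'Alembert's formula gives
\begin{equation}\label{dal}
z_j(x,t)=g_j(t+\zeta_jx)-g_j(t-\zeta_jx)
\end{equation}
with $g_j\in H^1_{\rm loc}[-\tau_j,\infty)$. Substituting \eqref{dal} into
\[
2\En=\sum_j\big(\zeta_j^2z_{j,t}^2+z_{j,x}^2\big),\qquad
\Q=\sum_jz_{j,t}z_{j,x}
\]
yields \eqref{EQ} with $P_j=\zeta_j(g_j')^2$. Integration in $x$ gives \eqref{window}.
\end{proof}

\begin{Lem}\label{tip}
If $\e>0$ and $0<\delta L\le\min(f_1,f_2)$, then every solution satisfies
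\[
\Q(L,t)+\delta L\,\En(L,t)\le0\quad\text{for almost every }t>0.
\]
\end{Lem}

\begin{proof}
At $x=L$, the feedback condition gives $\Q=-\xi_1v_t^2-\xi_2p_t^2$ and
\[
\beta(p_x-\gamma v_x)=-\xi_2p_t,\qquad
\alpha_1v_x=-\xi_1v_t-\gamma\xi_2p_t .
\]
Insert these into \eqref{density} and use $(a+b)^2\le(1+\e)a^2+(1+\frac1\e)b^2$:
\begin{align*}
\En&\le\tfrac12(m_1+k_1\xi_1^2)v_t^2+\tfrac12(m_2+k_2\xi_2^2)p_t^2\\
&=\frac{\xi_1v_t^2}{f_1}+\frac{\xi_2p_t^2}{f_2}\le-\frac{\Q}{\delta L}.\qedhere
\end{align*}
\end{proof}

The decay estimate follows by placing a weight in \eqref{window}.

\begin{thm}\label{main}
Let $\xi_1,\xi_2,\e>0$ and $0<\delta L\le\min(f_1,f_2)$. Every solution of \eqref{sys} satisfies
\begin{equation}\label{decay}
E(t)\le E(0)\,e^{-\delta(t-2\eta L)},\qquad t\ge0 .
\end{equation}
In particular, Theorem~\ref{old}(i) holds.
\end{thm}

\begin{proof}
Consider the locally absolutely continuous function
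\begin{equation}\label{W}
W(t)=\sum_j\int_{t-\tau_j}^{t+\tau_j}\frac{e^{\delta s}}{\cosh\delta\tau_j}\,P_j(s)\,ds ,
\end{equation}
and abbreviate $P_j^\pm=P_j(t\pm\tau_j)$. Recall that $e^{\pm y}/\cosh y=1\pm\tanh y$, and that $\tanh y\le y$ for $y\ge0$. By \eqref{EQ} and Lemma~\ref{tip}, for almost every $t$,
\begin{align*}
e^{-\delta t}W'(t)
&=\sum_j\big[P_j^+-P_j^-+(P_j^++P_j^-)\tanh\delta\tau_j\big]\\
&\le\Q(L,t)+\delta L\,\En(L,t)\le0 .
\end{align*}
Let $\theta=\tanh(\delta\eta L)$. Since $\tau_j\le\eta L$, the weights in \eqref{W} lie between $(1-\theta)e^{\delta t}$ and $(1+\theta)e^{\delta t}$. Therefore, by \eqref{window},
\[
(1-\theta)e^{\delta t}E(t)\le W(t)\le W(0)\le(1+\theta)E(0).
\]
This is \eqref{decay}, because $\frac{1+\theta}{1-\theta}=e^{2\delta\eta L}$.

Under the hypothesis of Theorem~\ref{old}(i), $\theta\le\delta\eta L<1$. Hence $\frac{1+\theta}{1-\theta}\le M$, and clearly $\delta\ge\sigma$.
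\end{proof}

\begin{rem}\label{rem}
The proof applies directly to finite-energy solutions. Formula \eqref{dal} does not use the feedback condition, and it shows that $w_t$ and $w_x$ have traces in $L^2_{\rm loc}[0,\infty)$ at $x=L$. It also gives existence and uniqueness. The initial state determines $g_j'$ on $(-\tau_j,\tau_j)$. With $Z=\operatorname{diag}(\zeta_1,\zeta_2)$ and $D=[\phi_i^TC_3\phi_j]$, the feedback condition becomes
\[
(D+Z)\big[g_j'(t+\tau_j)\big]_{j=1,2}=(D-Z)\big[g_j'(t-\tau_j)\big]_{j=1,2}.
\]
Since $D+Z$ is positive definite, this relation extends $g_1'$ and $g_2'$ uniquely, in time steps of length $2\min(\tau_1,\tau_2)$.
\end{rem}

\section{Design of Sensor Feedback Amplifiers}

The parabola $\sigma=\delta(1-\delta\eta L)$ has its vertex at $\delta=\frac1{2\eta L}$. Finding amplifiers that allow this value of $\delta$ amounts to solving one quadratic inequality for each amplifier.

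\begin{thm}\label{design}
Condition \eqref{eps} holds for $\e=1$. For every $\e$ satisfying \eqref{eps}, the numbers in \eqref{c} are real and $0<c_i^-<c_i^+$. If, in addition, $\xi_i\in(c_i^-,c_i^+)$ for $i=1,2$, then $\min(f_1,f_2)>\frac1{2\eta}$, and every solution of \eqref{sys} satisfies
\begin{equation}\label{double}
E(t)\le E(0)\exp\Big(1-\frac{t}{2\eta L}\Big),\qquad t\ge0 .
\end{equation}
In particular, Theorem~\ref{old}(ii) holds, and its amplifiers guarantee the rate $2\sigma_{\max}$.
\end{thm}

\begin{proof}
For $\e>0$, the two conditions $m_ik_i<4\eta^2$ read
\[
\e\rho<4\alpha_1\eta^2-\rho,\qquad
\beta\gamma^2\mu<\e\,(4\alpha_1\beta\eta^2-\alpha\mu).
\]
Both hold at $\e=1$, where \eqref{eta} gives $m_ik_i\le2\eta^2$. In particular, $4\alpha_1\beta\eta^2-\alpha\mu>0$, so the two conditions together are equivalent to \eqref{eps}. When they hold, $c_i^-<c_i^+$ are the two positive roots of $k_i\xi^2-4\eta\xi+m_i$. By \eqref{f},
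\begin{align*}
f_i>\frac1{2\eta}
&\iff k_i\xi_i^2-4\eta\xi_i+m_i<0\\
&\iff\xi_i\in(c_i^-,c_i^+).
\end{align*}
Now apply Theorem~\ref{main} with $\delta=\frac1{2\eta L}$.
\end{proof}

\section{Comparison with Numerical Experiments}

This section is an illustration and plays no part in the proofs. The simulations in~\cite{OAE} use $L=1$, $\rho=6000$, $\mu=10^{-6}$, $\alpha=10^9$, $\gamma=10^{-3}$, and $\beta=10^{12}$ in SI units. For this beam, \eqref{double} raises the rate guaranteed on the safe intervals from about $102$ to about $204$.

Table~\ref{tab} compares the best rates allowed by Theorems~\ref{old}(i) and~\ref{main} for $\e=1$ and four pairs of amplifiers. No new simulation was run. The last column is $-2$ times the spectral abscissa of the discretized model, as rounded in~\cite[Table II]{OAE}. The factor $2$ converts an amplitude rate into an energy rate. The columns of that table are read as values of $\xi_1$, in agreement with the intervals given in~\cite{OAE}. In three of the four cases, the rate of Theorem~\ref{main} matches the computed one up to rounding.

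\begin{table}[ht]
\centering
\caption{Energy decay rates for $\e=1$}
\label{tab}
\begin{tabular}{cc|ccc}
\hline
$\xi_1$&$\xi_2$&Theorem~\ref{old}(i)&Theorem~\ref{main}&Computed in~\cite{OAE}\\
\hline
$10^5$&$10^{6}$&$30.5$&$33.2$&$34$\\
$10^6$&$10^{-5}$&$19.0$&$20.0$&$20$\\
$10^6$&$10^{9}$&$102.0$&$249.9$&$354$\\
$10^6$&$10^{10}$&$102.0$&$199.6$&$200$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions \& Future Work}

The decay estimate and the amplifier design of~\cite{OAE} both follow from the monotonicity of the weighted integral \eqref{W}. The factor $1-\delta\eta L$ in the earlier rate, and with it the ceiling $\sigma_{\max}$, comes from comparing the energy with its perturbation and is not a property of the beam. The rate in Theorem~\ref{main} is still only a lower bound for the true decay rate.

The argument relies on constant coefficients and on the absence of lower-order terms, since it uses exact traveling waves. Multipliers remain the more flexible tool when these features are lost. It would be useful to know whether \eqref{W} has a counterpart for the finite-difference scheme used in~\cite{OAE} that preserves the doubled rate uniformly in the mesh size.

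\end{document}
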